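# The golden ratio limits local search with separable potentials for resilient facility location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manthey and Tijink showed that local search has no non-optimal local minima on γ-perturbation resilient instances of metric facility location if γ ≥ 3, and that 3 is tight for their heuristic. We determine how far this constant can be lowered if a step may open any bounded number of facilities and the cost may be replaced by any *separable potential*. Such a potential sums an arbitrary function of each open facility's cost and an arbitrary function of each customer's distances to the open facilities.

The answer is the golden ratio τ = 1.618…. For every γ > τ, an explicit potential with a constant step size has the optimum as its only local minimum on all γ-resilient instances. For every γ < τ, every separable potential has a non-optimal local minimum on some γ-resilient instance, even if a step may open a small constant fraction of all facilities.

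## 1. Introduction

The worst-case approximability of the metric uncapacitated facility location problem (FLP) is settled: the ratio 1.463… is achievable [11], and it is optimal under standard assumptions [10]. Less is known about when simple heuristics return an exactly optimal solution.

Manthey and Tijink [13] answered this question for the standard local search heuristic. It succeeds whenever the optimum survives all perturbations of the costs by a factor of 3, and no smaller factor suffices. As they point out, this is a strong assumption. Their counterexample, however, depends on the decision to compare neighboring solutions by their cost. We ask how much resilience is needed if the function that guides the search can be designed for the purpose.

### 1.1. Facility location and local search

An instance consists of finite nonempty sets $F$ of facilities and $D$ of customers, opening costs $f_i\ge0$, and service costs (distances) $c_{ij}\ge0$ with

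$$c_{ij}\le c_{i'j}+c_{i'j'}+c_{ij'}\qquad(i,i'\in F,\ j,j'\in D).\tag{1}$$

A solution $(X,\sigma)$ has a nonempty set $X\subseteq F$ and an assignment $\sigma:D\to X$. Its cost is $f(X)+\sum_j c_{\sigma(j)j}$, where $f(X)=\sum_{i\in X}f_i$. We write $c(X)$ for the cost under a best assignment and $(X^\star,\sigma^\star)$ for an optimal solution. Insertion into and deletion from sets and multisets are written $+$ and $-$.

Let $E_j(X)$ be the multiset $\{c_{ij}:i\in X\}$.

**Definition 1.** A *separable potential* has the form
$$\Phi(X)=\sum_{i\in X}h(f_i)+\sum_{j\in D}\varphi(E_j(X)),$$
where $h$ and $\varphi$ are real-valued functions that do not depend on the instance. It is *nearest-only* if $\varphi(E)$ depends only on $\min E$.

A set $X$ is a *$p$-local minimum* of $\Phi$ if $\Phi(Y)\ge\Phi(X)$ for all nonempty $Y\subseteq F$ with $|X\setminus Y|\le1$ and $|Y\setminus X|\le p$.

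We do not assume that $h$ or $\varphi$ is monotone, continuous, homogeneous or computable. The heuristic of [13] is the case $\Phi=c$ and $p=1$.

Local search guided by a function other than the cost is called non-oblivious [12]. For the FLP, scaling the opening costs improves the approximation ratio of local search from $3$ to $1+\sqrt2$ [2,5]. Filmus and Ward [9] used potentials that reward redundant coverage for submodular maximization. Cohen-Addad et al. [7] brought this idea to $k$-median by adding each customer's second-smallest distance, truncated at a multiple of the smallest. They proposed using further truncated distances, and our potential follows that proposal. They also raised the question of the limits of the approach and proved a lower bound for their own two-parameter family.

### 1.2. Perturbation resilience

Resilience goes back to Bilu and Linial [4] and Awasthi et al. [3]. We use the version of [13].

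**Definition 2.** Let $\gamma\ge1$. A *$\gamma$-perturbation* multiplies each $f_i$ and each $c_{ij}$ by its own factor from $[1,\gamma]$. The result need not satisfy (1). An instance is *$\gamma$-resilient* if one solution $(X^\star,\sigma^\star)$ is the unique optimum of all its $\gamma$-perturbations.

The *worst perturbation* for a solution multiplies exactly the costs paid by that solution by $\gamma$. It minimizes the advantage of this solution over every other one. Hence an instance is $\gamma$-resilient if and only if some solution is the unique optimum of its own worst perturbation.

**Definition 3.** A potential is *$(\gamma,p)$-exact* if $X^\star$ is its only $p$-local minimum on every $\gamma$-resilient instance.

For $k$-median, multi-swap local search is known to be exact for $\gamma>3$ [8]. Thresholds of this kind for independence systems appear in [6]. When centers are chosen among the data points, a dynamic program solves a broad class of center-based clustering problems for $\gamma\ge2$ [1].

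### 1.3. Our contribution

Let $\tau=(1+\sqrt5)/2$, so that $\tau^3=2\tau+1$. The table shows the infimum of the values $\gamma$ for which $(\gamma,p)$-exactness is possible.

| Potential | Step size | Threshold | Reference |
|---|---|---|---|
| the cost | $p=1$ | $3$ | [13] |
| best nearest-only | any fixed $p$ | $1+\sqrt2$ | Theorem 11, Proposition 12 |
| best separable | $p=1$ | in $[2,\,1+\sqrt2]$ | Theorems 4, 11 |
| best separable | $p=2$ | in $[\tau,\,1.93]$ | Theorems 4, 10 |
| best separable | any fixed $p$ | in $[\tau,\ \tau+O(p^{-\tau})]$ | Theorems 4, 10 |

The last row is the main result: over all separable potentials and all bounded step sizes, the threshold is exactly $\tau$. The table also shows that opening two facilities per step is strictly more powerful than opening one. All our lower bounds remain valid if a step may close any number of facilities.

Like [13], we study the existence of local minima and not the number of steps needed to reach one. We leave open the case $\gamma=\tau$ and the exact threshold of separable potentials for each fixed $p$.

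## 2. Local minima are optimal above the golden ratio

For $\gamma\ge1$, put
$$\rho_0=\rho_1=1,\qquad \rho_n=\frac{n}{n+\gamma}\,\rho_{n-1},\qquad v_n=\rho_{n-1}-\rho_n=\frac{\gamma\rho_n}{n}\qquad(n\ge2).$$
The weights $v_2,v_3,\dots$ are decreasing and sum to $1$. Let $\gamma_p$ be the smallest $\gamma\ge1$ with

$$1+(\gamma-1)\rho_p\ \le\ \kappa:=\frac{\gamma^3}{2\gamma+1}.\tag{2}$$

Then $\tau<\gamma_p\le\gamma_1=1+\sqrt2$, and substitution gives $\gamma_2<1.93$ and $\gamma_3<1.8$. On $[\tau,1+\sqrt2]$ we have $\rho_p=O(p^{-\tau})$, while $\kappa$ starts at $1$ and has positive derivative. Thus $\gamma_p=\tau+O(p^{-\tau})$.

Throughout this section, fix $p$ and let $\gamma=\gamma_p$. For a multiset $E$ with entries $d_1\le d_2\le\cdots$, where $d_n=\infty$ for $n>|E|$, define
$$\psi(E)=\sum_{n\ge2}v_n\min\{d_n,\gamma d_1\}.$$
In particular, $\psi(\emptyset)=\infty$. With $\psi_j(X)=\psi(E_j(X))$, our potential is
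$$\Phi_p(X)=\gamma f(X)+\sum_{j\in D}\psi_j(X).$$

**Theorem 4.** *Let $X$ be a $p$-local minimum of $\Phi_p$ on any metric instance, and let $c'$ be the cost under the worst $\gamma_p$-perturbation for $(X^\star,\sigma^\star)$. Then $c'(X)\le c'(X^\star,\sigma^\star)$. Consequently, $c(X)\le\gamma_p\,c(X^\star)$, and $X=X^\star$ if the instance is $\gamma_p$-resilient.*

We need three lemmas. The first collects properties of $\psi$.

**Lemma 5.** *Let $E$ be nonempty, let $\ell_k=\psi(E-d_k)-\psi(E)$ for $k\le|E|$, and let $\delta=0.9(\gamma-1)$.*

*(a) Adding or decreasing an entry does not increase $\psi$. Entries larger than $\gamma d_1$ do not affect $\psi$. If $E$ has $n\ge1$ entries that are at most $C$, then $\psi(E)\le(1+(\gamma-1)\rho_n)C$. In particular, $\psi(E)\le\gamma d_1$.*

*(b) For $k\ge2$ and $b\ge0$, we have $\psi(E-d_k+b)-\psi(E+b)\le\ell_k$.*

*(c) We have $\sum_{k\ge2}\ell_k\le\gamma\max\{\gamma d_1-d_2,0\}$. If $d_2\le\gamma d_1$, then $\sum_{k\ge1}\ell_k\le\gamma(\psi(E)-d_1)$.*

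*(d) The sum of any $n\ge 1$ entries of $E$ is at least $(n-\delta)\psi(E)$.*

**Proof.** Part (a) is immediate from the definition. Let $n(t)$ be the number of entries that are at most $t$. Then
$$\psi(E)=\int_0^{\gamma d_1}\rho_{n(t)}\,dt,\qquad \ell_k=\int_{d_k\le t<\gamma d_1}v_{n(t)}\,dt\quad(k\ge2).$$
Adding $b$ can only decrease $d_1$ and increase $n(t)$. Since $v_n$ is decreasing, (b) follows.

For (c), summation gives
$$\sum_{k\ge2}\ell_k=\int_{d_2\le t<\gamma d_1}(n(t)-1)\,v_{n(t)}\,dt,$$
and $nv_n=\gamma\rho_n\le\gamma$ yields the first claim. If $d_2\le\gamma d_1$, then
$$\ell_1\le\int_{d_2}^{\gamma d_1}v_{n(t)}\,dt+\gamma(d_2-d_1).$$
Hence
$$\sum_{k\ge1}\ell_k\le\gamma\int_{d_2}^{\gamma d_1}\rho_{n(t)}\,dt+\gamma(d_2-d_1)=\gamma(\psi(E)-d_1).$$

For (d), we may assume $n>\delta$. We first show that $(n-\delta)\rho_n\le0.9$. Both factors are nonincreasing in $\gamma$, so it suffices to check $\gamma=1.6$. There the ratio of the $n$-th term to its predecessor is
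$$\frac{n(n-0.54)}{(n+1.6)(n-1.54)},$$
which is at least $1$ exactly for $2\le n\le4$. The maximum is therefore $3.46\cdot24/(3.6\cdot4.6\cdot5.6)<0.9$. It follows that

$$(n-\delta)\bigl(1+(\gamma-1)\rho_n\bigr)\le n.\tag{3}$$

By (a), we may assume $|E|=n$. Capping all entries at $\gamma d_1$ does not change $\psi$, so we may also assume $d_n\le\gamma d_1$. For $n=1$ the claim follows from (3). Otherwise, let $m\in[d_1,\gamma d_1]$ be the mean of $d_2,\dots,d_n$. As the weights decrease, $\psi(E)\le\rho_n\gamma d_1+(1-\rho_n)m$. It remains to show
$$(n-\delta)\bigl(\rho_n\gamma d_1+(1-\rho_n)m\bigr)\le d_1+(n-1)m.$$
Both sides are affine in $m$. At $m=d_1$ the inequality follows from (3), and at $m=\gamma d_1$ it follows from $\gamma\delta\ge\gamma-1$. □

Now fix a $p$-local minimum $X$, and let $\sigma(j)$ be a facility of $X$ nearest to $j$. Define
$$a_j=c_{\sigma(j)j},\qquad b_j=c_{\sigma^\star(j)j},\qquad R_j=\psi_j(X-\sigma(j)),$$
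$$g_j=\psi_j(X)-\psi_j(X\cup\{\sigma^\star(j)\}),\qquad H_j=\gamma(\gamma b_j+g_j).$$
The quantity $H_j$ will be the budget of customer $j$. Call $j$ *critical* if $\sigma(j)\notin X^\star$, $\sigma^\star(j)\notin X$, and $c_{ij}>\gamma a_j$ for all $i\in X-\sigma(j)$. Such a customer has no nearby substitute for $\sigma(j)$.

**Lemma 6.** *If $j$ is critical, then $H_j\ge\gamma^2b_j$ and $H_j\ge\kappa\,(a_j+b_j+\max\{a_j,b_j\})$.*

**Proof.** Let $m\le M$ be the numbers $a_j,b_j$ in sorted order. By Lemma 5(a), $g_j=\gamma a_j-\psi(\{m,M\})$. Thus
$$H_j=\gamma^2(m+M)-\gamma\,\psi(\{m,M\})\ge\gamma^2M.$$
This proves the first bound. If $M\ge\gamma m$, it also proves the second, because $\kappa(2+1/\gamma)=\gamma^2$.

For $m\le M\le\gamma m$, the expression for $H_j$ is affine in $M$, so only the endpoint $M=m$ remains. There $\psi(\{m,m\})=3\gamma m/(\gamma+2)$ and
$$H_j=\frac{\gamma^2(2\gamma+1)}{\gamma+2}\,m\ge3\kappa m,$$
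since $(2\gamma+1)^2-3\gamma(\gamma+2)=(\gamma-1)^2$. □

When we close $\sigma(j)$, we will protect a critical customer $j$ by opening $\sigma^\star(j)$ with some probability. The next lemma shows that no facility is needed more than $\gamma$ times in expectation. We use the convention $0\cdot\infty=0$.

**Lemma 7.** *There are numbers $q(o,x)\in[0,1]$ for $o\in X^\star\setminus X$ and $x\in X\setminus X^\star$ such that $\sum_xq(o,x)\le\gamma$ for every $o$, and every critical customer $j$ satisfies*

$$q\,H_j/\gamma+(1-q)R_j\le H_j\qquad\text{for }q=q(\sigma^\star(j),\sigma(j)).\tag{4}$$

**Proof.** The values $q\in[0,1]$ that satisfy (4) for a given $j$ form a closed interval containing $1$. Let $q(o,x)$ be the smallest value that works for all critical $j$ with $\sigma^\star(j)=o$ and $\sigma(j)=x$.

Fix $o$, and let $q_1,\dots,q_K$ be the positive values $q(o,x)$, belonging to distinct facilities $x_1,\dots,x_K$. We may assume $K>\gamma$. Then $|X|\ge2$, so all $R_j$ are finite. For each $k$, choose a customer that determines $q_k$, and index its data by $k$. Then

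$$R_k>H_k,\qquad(1-q_k)(R_k-H_k)=q_k(1-1/\gamma)H_k.\tag{5}$$

Put $r_k=H_k-\max\{b_k,H_k/3\}$ and $S=\sum_kr_k$. Since $\kappa\ge1$ and $\gamma^2\ge5/2$, Lemma 6 gives

$$a_k+b_k\le r_k,\qquad\tfrac32r_k\le H_k\le\tfrac53r_k.\tag{6}$$

By (1), the distance from the $k$-th customer to $x_l$ is at most $b_k+b_l+a_l\le H_k-r_k+r_l$. Applying Lemma 5(d) to the $K-1$ facilities $x_l$ with $l\ne k$ gives
$$(K-1-\delta)R_k\le(K-1)H_k+z_k,\qquad\text{where }z_k=S-Kr_k.$$
As $\delta\le\gamma-1$, we obtain

$$z_k\ge(K-\gamma)(R_k-H_k)-\delta H_k.\tag{7}$$

In particular $S>0$, since otherwise $z_k=H_k=0<R_k$ would contradict (7).

Let $\lambda=3(\gamma-1)/(2\gamma)$ and $\bar q=\gamma/K$. Both lie in $(0,1)$. Multiply (7) by $1-q_k$ and use (5) and (6):
$$(1-q_k)z_k\ \ge\ \lambda r_k\bigl((K-\gamma)q_k-\gamma(1-q_k)\bigr)=\lambda(S-z_k)(q_k-\bar q).$$
Equivalently, $B_kz_k\ge\lambda S(q_k-\bar q)$, where
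$$B_k=(1-\lambda)(1-q_k)+\lambda(1-\bar q)>0.$$
We have $B_k\le1-\bar q$ if $q_k\ge\bar q$, and $B_k\ge1-\bar q$ otherwise. In both cases,
$$z_k\ge\frac{\lambda S}{1-\bar q}\,(q_k-\bar q).$$
Since $\sum_kz_k=0$, summation yields $\sum_kq_k\le K\bar q=\gamma$. □

**Proof of Theorem 4.** For each $x\in X\setminus X^\star$, we build a random set $A_x$. Scan the facilities $o\in X^\star\setminus X$ in nondecreasing order of $\min_{j}(c_{xj}+c_{oj})$. Put $o$ into $A_x$ with probability $q(o,x)$, using independent coins, and stop as soon as $|A_x|=p$.

The set $Y_x=(X-x)\cup A_x$ is nonempty. Indeed, if $X=\{x\}$, then every customer $j$ is critical with $R_j=\infty$, so $q(\sigma^\star(j),x)=1$. Thus $Y_x$ is a neighbor of $X$.

By Lemma 7, $\pi_o:=\sum_x\Pr[o\in A_x]\le\gamma$. Local minimality therefore gives

$$0\le\sum_{x\in X\setminus X^\star}\mathbb E\bigl[\Phi_p(Y_x)-\Phi_p(X)\bigr]+\sum_{o\in X^\star\setminus X}(\gamma-\pi_o)\bigl(\Phi_p(X+o)-\Phi_p(X)\bigr).\tag{8}$$

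The opening costs contribute $\gamma^2f(X^\star\setminus X)-\gamma f(X\setminus X^\star)$ to the right-hand side. Let
$$e_j(x)=\psi_j(Y_x)-\psi_j(X)+g_j\cdot\mathbf 1[\sigma^\star(j)\in A_x].$$
Customer $j$ contributes at most $\sum_x\mathbb E\,e_j(x)-\gamma g_j$. Let $a'_j=\min_{i\in X}c'_{ij}$. We claim that

$$\gamma a'_j+\sum_{x\in X\setminus X^\star}\mathbb E\,e_j(x)\le H_j.\tag{9}$$

Given (9), customer $j$ contributes at most $\gamma^2b_j-\gamma a'_j$, and (8) implies
$$f(X\setminus X^\star)+\sum_ja'_j\le\gamma f(X^\star\setminus X)+\gamma\sum_jb_j.$$
Adding $\gamma f(X\cap X^\star)$ to both sides gives $c'(X)\le c'(X^\star,\sigma^\star)$.

To prove (9), fix $j$. Let $d_2$ be the second-smallest entry of $E_j(X)$, and put
$$\ell(x)=\psi_j(X-x)-\psi_j(X)\ge0,\qquad s=\gamma b_j-\psi_j(X\cup\{\sigma^\star(j)\})\ge0.$$
Note that $H_j=\gamma(\psi_j(X)+s)$. If $\sigma^\star(j)\notin A_x$, then $e_j(x)\le\ell(x)$. If $\sigma^\star(j)\in A_x$, then
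$$e_j(x)\le\psi_j(X-x+\sigma^\star(j))-\psi_j(X+\sigma^\star(j)).$$
This is at most $s$ by Lemma 5(a). If $x\ne\sigma(j)$, it is also at most $\ell(x)$ by Lemma 5(b).

*Case 1: $\sigma(j)=\sigma^\star(j)$.* Here $a'_j=\min\{\gamma b_j,d_2\}$, and $\sigma(j)$ does not occur in the sum in (9). By Lemma 5(c), the sum is at most $\gamma(\gamma b_j-a'_j)$, as required.

In the remaining cases $\sigma(j)\neq\sigma^\star(j)$, so $a'_j=a_j$.

*Case 2: $d_2\le\gamma a_j$.* By Lemma 5(c), the left-hand side of (9) is at most $\gamma\psi_j(X)+s\le H_j$.

*Case 3: $d_2>\gamma a_j$.* Here $\psi_j(X)=\gamma a_j$, and $\ell(x)=0$ for $x\ne\sigma(j)$. If $\sigma(j)\in X^\star$, the left-hand side of (9) is at most $\psi_j(X)\le H_j$.

Otherwise, put $x=\sigma(j)$ and $Z=\psi_j(X)+e_j(x)$. It suffices to show $\mathbb EZ\le H_j$. If $\sigma^\star(j)\in X$, then $Z\le R_j\le\gamma b_j\le H_j$. So let $j$ be critical, and condition on the coins of the facilities that precede $\sigma^\star(j)$ in the scan for $x$.

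- Suppose that the scan has already stopped. Each of the $p$ chosen facilities $o$ has a customer $j'$ with $c_{xj'}+c_{oj'}\le a_j+b_j$, so $c_{oj}\le2a_j+b_j$ by (1). Lemma 5(a), (2) and Lemma 6 give $Z=\psi_j(Y_x)\le\kappa(2a_j+b_j)\le H_j$.
- Otherwise, $\sigma^\star(j)$ is chosen with probability $q(\sigma^\star(j),x)$. If it is chosen, then $Z\le\psi_j(X)+s=H_j/\gamma$. If not, then $Z\le R_j$. By (4), the conditional expectation of $Z$ is at most $H_j$.

This proves (9). The two consequences follow from $c(X)\le c'(X)$, from $c'(X^\star,\sigma^\star)=\gamma c(X^\star)$, and from Definition 2. □

## 3. Non-optimal local minima below the golden ratio

Now let $\gamma\ge1$ be arbitrary, and let $\Phi$ be any separable potential. Call $\Phi$ *$\gamma$-faithful* if $X^\star$ is its unique global minimizer on every $\gamma$-resilient instance. A global minimizer is a local minimum for every neighborhood, so $(\gamma,p)$-exact potentials are $\gamma$-faithful.

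We first show that faithfulness constrains $h$ and $\varphi$, and then build a bad instance from these constraints. We write $\varphi(t)$ for $\varphi(\{t\})$, and $C^{(k)}$ for $k$ copies of $C$.

**Lemma 8.** *If $\Phi$ is $\gamma$-faithful, then it can be multiplied by a positive constant so that $\liminf_{y\to\infty}h(y)/y=1$. After this normalization:*

*(a) If $t>0$ and $\min E>\gamma t$, then $\varphi(E+t)\ge\varphi(t)$ and $\varphi(E)>\varphi(t)$.*

*(b) If $0<s<t$, then $s+\varphi(t)-\varphi(s)\le\gamma t$.*

**Proof.** Consider $N$ identical customers, and describe each facility $k$ by its opening cost $f_k>0$ and its distance $t_k$ to them. Condition (1) holds trivially. If

$$\gamma(f_i+Nt_i)<f_k+Nt_k\qquad\text{for all }k\ne i,\tag{10}$$

then $\{i\}$ is the unique optimum of its worst perturbation. Hence $\Phi(\{i\})<\Phi(Y)$ for all $Y\ne\{i\}$.

Let $\Delta=\varphi(1)-\varphi(0)$, and take the two facilities $(y,0)$ and $(1,1)$. For $N=\lceil\gamma y\rceil$, the first satisfies (10), so $h(y)<h(1)+N\Delta$. Setting $y=1$ shows $\Delta>0$. For large $y$ and $N=\lfloor y/\gamma\rfloor-2$, the second satisfies (10), so $h(y)>h(1)+N\Delta$. Thus $\liminf h(y)/y\in[\Delta/\gamma,\gamma\Delta]$, and we can normalize.

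For (a), choose $\eta>0$ with $\gamma(t+\eta)<\min E$. Take $i=(\eta N,t)$ and one facility $(1,e)$ for each entry $e$ of $E$. Comparing $\{i\}$ with $F$ and with $F-i$ gives
$$N\varphi(t)<|E|h(1)+N\varphi(E+t),\qquad h(\eta N)+N\varphi(t)<|E|h(1)+N\varphi(E).$$
Divide by $N$ and let $N\to\infty$. This yields $\varphi(t)\le\varphi(E+t)$ and $\eta+\varphi(t)\le\varphi(E)$.

For (b), let $\eta>\gamma t-s$. Take the facilities $i=(1,t)$ and $(y,s)$, with $N=\lfloor y/\eta\rfloor$. For large $y$, (10) holds, so $h(1)+N\varphi(t)<h(y)+N\varphi(s)$. Along a sequence $y\to\infty$ with $h(y)/y\to1$, we get $\varphi(t)-\varphi(s)\le\eta$. □

Our instances have the star shape of the examples in [2,13], with opening costs tailored to $\Phi$. In the next lemma, $u$ is roughly the cost per customer at which $\Phi$ refuses to open an optimal facility. Similarly, $w$ is a cost per customer up to which $\Phi$ keeps a bad facility open.

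**Lemma 9.** *Let $\Phi$ be $\gamma$-faithful and normalized, let $p\in\mathbb N\cup\{\infty\}$, and let $\varepsilon\in(0,1)$. Let $a,b,C>0$ satisfy $\gamma\max\{a,b\}<C\le2a+b$. Put $m=\min\{a,b\}$, and assume either that $\max\{a,b\}>\gamma m$, or that $a=b$ and $\Phi$ is nearest-only. Let $u$ and $w$ satisfy*
$$u=b+\varphi(a)-\varphi(m),\qquad a<w\le a+\varphi(C^{(k)})-\varphi(a)\quad\text{for all integers }1\le k\le p.$$
*Suppose that $\gamma u<\min\{C,(1-\varepsilon)w\}$.*

*Then, for arbitrarily large $M$, there is a $\gamma$-resilient instance with $M+1$ facilities and a facility $x\notin X^\star$ such that $\Phi(Y)\ge\Phi(\{x\})$ whenever $|Y\setminus\{x\}|\le\min\{p,\varepsilon M\}$.*

**Proof.** By Lemma 8(a), $u\ge b$. Choose $\alpha>u-b$ with $\gamma(b+\alpha)<\min\{C,(1-\varepsilon)w\}$. Then choose $\beta$ with
$$\max\{0,\ \gamma(b+\alpha)-a\}<\beta<(1-\varepsilon)(w-a).$$
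Fix $N$ so large that $h(\alpha N)\ge(u-b)N$. Let $y\to\infty$ along a sequence with $h(y)/y\to1$, and put $M=\lfloor y/(\beta N)\rfloor$. Then $h(y)/(MN)\to\beta$, so eventually

$$h(y)\le(1-\varepsilon)(w-a)MN.\tag{11}$$

The instance has $M$ groups of $N$ customers each. Facility $x$ costs $y$ and is at distance $a$ from every customer. Each group has its own facility, which costs $\alpha N$ and is at distance $b$ from this group and $C$ from all other groups.

*The instance is metric.* Condition (1) is trivial unless $c_{ij}>c_{ij'}$. In that case $c_{ij}=C$, $c_{ij'}=b$, and $j,j'$ lie in different groups. For $i'=x$, the right-hand side of (1) is $2a+b\ge C$. Every other $i'$ is at distance $C$ from $j$ or from $j'$.

*The instance is $\gamma$-resilient.* Let $(X^\star,\sigma^\star)$ open the $M$ group facilities and serve each group by its own. Under its worst perturbation, it costs $\gamma(b+\alpha)$ per customer.

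Distribute the perturbed cost of any solution as follows. Each customer pays its service cost, plus $\gamma\alpha$ if its own facility is open, plus $y/(MN)\ge\beta$ if $x$ is open. A customer served by $x$ pays at least $a+\beta$, and one served by another group's facility pays at least $C$. Both amounts exceed $\gamma(b+\alpha)$. A customer served by its own facility pays at least $\gamma(b+\alpha)$, with equality only if $x$ is closed. So $(X^\star,\sigma^\star)$ is the unique optimum of its worst perturbation.

*No permitted step improves $\{x\}$.* Let $Y$ contain $k$ group facilities, where $1\le k\le\min\{p,\varepsilon M\}$. Every customer $j$ in these $k$ groups has $\varphi(E_j(Y))\ge\varphi(m)$. This follows from Lemma 8(a) if $a\ne b$, and from the nearest-only property if $a=b$. Hence each of these groups, together with its facility, changes $\Phi$ by at least $h(\alpha N)-(u-b)N\ge0$.

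If $x\in Y$, each remaining customer changes $\Phi$ by $\varphi(C^{(k)}+a)-\varphi(a)\ge0$. If $x\notin Y$, the remaining customers increase $\Phi$ by at least $(M-k)N(w-a)$. By (11), this is at least the amount $h(y)$ saved by closing $x$. □

Since $\varphi$ need not be homogeneous, we have to find a scale at which Lemma 9 applies.

**Theorem 10.** *Let $1\le\gamma<\tau$ and $0<\varepsilon<1-\gamma/\tau$. For every separable potential $\Phi$, one of the following holds.*

1. *On some $\gamma$-resilient instance, a set $X\ne X^\star$ is a global minimizer of $\Phi$.*
2. *There are $\gamma$-resilient instances with arbitrarily large $|F|$ and a set $X\ne X^\star$ such that $\Phi(Y)\ge\Phi(X)$ whenever $|Y\setminus X|\le\varepsilon(|F|-1)$.*

*In particular, no separable potential is $(\gamma,p)$-exact for any fixed $p$.*

**Proof.** If the first alternative fails, then $\Phi$ is $\gamma$-faithful, and we normalize it. For $n\ge0$, let
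$$u_n=\tau^n+\varphi(\tau^{n+1})-\varphi(\tau^n).$$
Lemma 8 gives $\tau^n<u_n\le\gamma\tau^{n+1}$. Since $\gamma/(1-\varepsilon)<\tau$, the lower bound forces $(1-\varepsilon)u_{n+1}>\gamma u_n$ for some $n$.

For this $n$, apply Lemma 9 with $p=\infty$ and
$$b=\tau^n,\qquad a=\tau^{n+1},\qquad C=\tau^{n+3}=2a+b,\qquad u=u_n,\qquad w=u_{n+1}.$$
The choice of $w$ is valid because $\varphi(C^{(k)})>\varphi(\tau^{n+2})$ for all $k$ by Lemma 8(a). Finally, $\gamma u\le\gamma^2\tau^{n+1}<C$. □

The same instances give stronger bounds if the steps or the potentials are restricted.

**Theorem 11.** *No separable potential is $(\gamma,1)$-exact for $\gamma<2$. For every fixed $p$, no nearest-only potential is $(\gamma,p)$-exact for $\gamma<1+\sqrt2$.*

**Proof.** Let $\eta=2$ for the first claim and $\eta=1+\sqrt2$ for the second. In both cases $\eta^2\le2\eta+1$. Suppose that $\Phi$ is exact for some $\gamma<\eta$, and normalize it. In both settings, Lemma 9 applies with $w=a+\varphi(C)-\varphi(a)$. Taking $\varepsilon$ small and $M$ large, we see that every triple $(a,b,C)$ allowed in that lemma satisfies

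$$\gamma u<C\ \Longrightarrow\ w\le\gamma u.\tag{12}$$

Let $u_n=\eta^n+\varphi(\eta^{n+1})-\varphi(\eta^n)$, which exceeds $\eta^n$ by Lemma 8(a). If $u_n\le\eta^{n+1}$, then (12) for $(a,b,C)=(\eta^{n+1},\eta^n,\eta^{n+2})$ gives $u_{n+1}\le\gamma u_n\le\eta^{n+2}$. By induction, $\eta^{n+k}<u_{n+k}\le\gamma^ku_n$ for all $k$, which is impossible. Hence $u_n>\eta^{n+1}$ for all $n$.

For the first claim, take $(a,b,C)=(1,2,4)$. Then $u=2$ and $w=u_0+u_1-2>4$, contradicting (12). For the second, take $(a,b,C)=(1,1,\eta)$. Then $u=1$ and $w=u_0>\eta$, again contradicting (12). □

The second bound is attained by scaling the opening costs. The proof combines the scaling argument of [2,5] with the instance reduction of [13].

**Proposition 12.** *The nearest-only potential $\sqrt2\,f(X)+\sum_j\min_{i\in X}c_{ij}$ is $(1+\sqrt2,\,p)$-exact for every $p\ge1$.*

**Proof.** Let $X$ be a $1$-local minimum. Delete all facilities outside $X\cup X^\star$, and make the facilities in $X\cap X^\star$ free. Also delete every customer $j$ for which $\sigma^\star(j)$ is a nearest facility in $X$.

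The set $X$ remains a $1$-local minimum. A step that keeps $X\cap X^\star$ open changes the potential by the same amount as before, and closing a free facility never helps.

Arya et al. [2] (see also [14]) show that a $1$-local minimum $X$ of the cost satisfies
$$c_S(X)\le f(Y)+c_S(Y)\qquad\text{and}\qquad f(X)\le f(Y)+2c_S(Y)$$
for every solution $Y$, where $c_S$ denotes the service cost. Apply this with $Y=X^\star$ to the reduced instance with opening costs scaled by $\sqrt2$. Adding the first bound to $1/\sqrt2$ times the second gives
$$f(X\setminus X^\star)+c_S(X)\le(1+\sqrt2)\bigl(f(X^\star\setminus X)+c_S(X^\star)\bigr),$$
where $c_S$ counts only the remaining customers. So, in the original instance, $X$ costs no more than $(X^\star,\sigma^\star)$ under the worst $(1+\sqrt2)$-perturbation. Resilience forces $X=X^\star$. □
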